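# The Computational Price of a Hard Link: Generative Exponents in Gaussian Hierarchical Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian hierarchical target applies a link function to normalized sums of $d^\varepsilon$ non-linear features. These sums are asymptotically Gaussian. This suggests that a link of generative exponent $s$, placed on features of information exponent two, should cost $d^s$ samples. We show that the cost is set instead by the corrections to the Gaussian limit. For a generic link and $\varepsilon\le 1/2$, the sample exponent is $1+\varepsilon\lceil (s+2)/3\rceil$. For a noisy parity of $r$ hierarchical features it is $1+\varepsilon+(r-1)\min\{\varepsilon,1-\varepsilon\}$. Both are cases of one formula covering all $\varepsilon\in(0,1)$ and any fixed number of indices. Above this threshold, a polynomial-time algorithm recovers first-layer features. Below it, polynomials of degree $d^{\Omega(1)}$ can neither estimate these features nor predict the label.

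For a Gaussian single-index model, one integer describes the cost of efficient learning. A link of generative exponent $s\ge2$ takes about $d^{s/2}$ samples, with matching lower bounds for statistical queries and low-degree polynomials [2].

Dandi, Pesce, Zdeborová and Krzakala [1] introduced single- and multi-index Gaussian hierarchical targets (SIGHT and MIGHT), in which each index is itself a sum of many non-linear features. Their analysis needs a link with a non-zero linear Hermite coefficient. For other links, they conjecture that learnability requires low-degree correlations of order one at every level. They expect the generative exponent to carry over, and give $\operatorname{sign}(h_1^\star h_2^\star h_3^\star)$ as a hard example. This leaves a quantitative question:

> *When a hard link is placed on top of a wide layer of features, how much of its hardness survives?*

We answer it at the level of exponents. Each unit of generative exponent adds on average $\min\{\varepsilon/3,\,1-\varepsilon\}\le 1/4$ to the sample exponent, where the Gaussian limit predicts $1$.

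## 1 Hierarchical Targets with General Links and Main Results

### 1.1 Single- and Multi-Index Targets

Fix $r\ge1$ and $\varepsilon\in(0,1)$, and let $m=\lfloor d^\varepsilon\rfloor$. The matrix $W^\star\in\mathbb R^{rm\times d}$ has orthonormal rows, split into groups $I_1,\dots,I_r$ of size $m$. For $x\sim\mathcal N(0,I_d)$, set
$$z=W^\star x,\qquad h^\star_\nu=\frac1{\sqrt m}\sum_{a\in I_\nu}P(z_a),\qquad y\sim \mathsf p(\cdot\mid h^\star_1,\dots,h^\star_r).\tag{1}$$
Here $P$ is a fixed polynomial of degree $k$. The *link* $\mathsf p$ is a fixed conditional density with respect to a probability measure $\mathsf q$. This is a SIGHT for $r=1$ and a MIGHT otherwise, with the uniform weights used in the main theorem of [1]. We write $\Pi_\nu$ for the projector on the rows in group $\nu$, and $\Pi=\sum_\nu\Pi_\nu$.

Let $G$ denote a standard Gaussian variable or vector, and $\mathrm{He}$ the monic Hermite polynomials. Define
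$$\psi_{\mathbf s}(y)=\mathbb E[\mathsf p(y\mid G)\,\mathrm{He}_{\mathbf s}(G)],\qquad \mathcal S=\{\mathbf s\in\mathbb N^r\setminus\{0\}:\ \psi_{\mathbf s}\neq0\text{ in }L^2(\mathsf q)\}.$$
For $r=1$, the integer $s=\min\mathcal S$ is the generative exponent of the link.

### 1.2 Learning Model

The learner receives $n$ independent samples and knows everything except $W^\star$.

An *estimator of degree $D$* is a polynomial of total degree at most $D$ in $x_1,\dots,x_n$, whose coefficients are arbitrary functions of the labels. A *predictor of degree $D$* is a polynomial of degree at most $D$ in a test input, whose coefficients are such estimators.

### 1.3 Main Results at a Glance

Put $\kappa(j,t)=1+\varepsilon+(j-1)(1-\varepsilon)+t\varepsilon$, and
$$\kappa^\star=\min\big\{\kappa(|\mathbf j|,|\mathbf t|):\ \mathbf j,\mathbf t\in\mathbb N^r,\ \mathbf j\ne0,\ \mathbf j+3\mathbf t\ge\mathbf s\text{ for some }\mathbf s\in\mathcal S\big\}.\tag{2}$$
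The inequality is coordinatewise, and $|\cdot|$ sums the coordinates.

- Below $d^{\kappa^\star}$ samples, low-degree methods learn nothing, for every noisy link (Theorem 1).
- Above $d^{\kappa^\star}$ samples, a spectral method succeeds for generic links and for parities (Theorem 2).
- Exhaustive search needs only $d^{1+\varepsilon+o(1)}$ samples. Hence every link without a linear component produces a polynomial gap between statistical and low-degree learning.

For a generic SIGHT, formula (2) gives:

| generative exponent $s$ | $1$ | $2$ | $3$ | $4$ | $5$ | $6$ | $7$ |
|---|---|---|---|---|---|---|---|
| $\varepsilon\le 1/2$ | $1+\varepsilon$ | $1+2\varepsilon$ | $1+2\varepsilon$ | $1+2\varepsilon$ | $1+3\varepsilon$ | $1+3\varepsilon$ | $1+3\varepsilon$ |
| $\varepsilon\ge 3/4$ | $1+\varepsilon$ | $2$ | $3-\varepsilon$ | $4-2\varepsilon$ | $5-3\varepsilon$ | $6-4\varepsilon$ | $7-5\varepsilon$ |

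### 1.4 Related Works

**Multi-index models —** Sharp computational exponents are known when the hidden dimension is fixed [2, 3, 4, 5]. In (1) this dimension grows and the Hermite coefficients decay with it, so those results do not determine the exponent. Our estimator is the partial trace method of [2], which goes back to tensor PCA [17]. Its use of the input norm is explained in [6].

**Hierarchical targets —** The guarantees in [1, 7, 8, 9, 10] require a link with a non-vanishing Hermite coefficient of order one or two. Bruna [11] applies Edgeworth expansions to a different hierarchical model, in which the activation has information exponent one and the corrections perturb a leading signal. Here the corrections are the signal. To our knowledge, no matching bounds were known for (1) with $s\ge2$ or for hierarchical parities.

**Biased inputs —** A bias in the input distribution can make parities and other high-exponent functions easy [12, 13]. We find that a hierarchical target supplies such a bias by itself, even on exactly Gaussian inputs.

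**Low-degree estimation —** We adapt the cumulant bound of Schramm and Wein [14] to independent non-Gaussian samples. Tensor networks and Weingarten calculus were used for low-degree bounds by Kunisky, Moore and Wein [15]. The path expansion in Lemma 3 follows Collins and Śniady [16].

## 2 Heuristic argument behind the exponent

This section is not used in the proofs. Take $r=1$, a transformation $T$ of the label, and $\Psi(h)=\mathbb E[T(y)\mid h^\star=h]$. Apart from its mean, the Hermite expansion of $\Psi$ starts at degree $s$.

a) **The Gaussian picture.** The index $h^\star$ starts at degree two in $x$, so $\mathrm{He}_s(h^\star)$ asymptotically starts at degree $2s$. The single-index rule then suggests $d^s$ samples.

b) **Skewness.** Isolating one feature gives
$$\mathbb E[T(y)\mathrm{He}_2(z_1)]\approx m^{-1/2}\,\mathbb E[P\,\mathrm{He}_2]\ \mathbb E\Psi'(h^\star).$$
The label-weighted covariance has noise $\sqrt{d/n}$ in operator norm, so $s=1$ costs $dm$ samples. For $s\ge2$, the mean of $\Psi'$ vanishes in the Gaussian limit. However, the density of $h^\star$ relative to the Gaussian is
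$$1+\frac{\chi}{6\sqrt m}\mathrm{He}_3+\frac1m\Big(\frac{\chi^2}{72}\mathrm{He}_6+\cdots\Big)+\cdots,\qquad \chi=\mathbb EP(G)^3 .$$
Each factor $m$ in the sample size therefore removes *three* Hermite degrees.

c) **The input norm.** The standardized $\|x\|^2$ is observable, and its correlation with $h^\star$ has order $\sqrt{m/d}$. Multiplying the label by it removes *one* degree, at the price of a factor $d/m$ in samples.

There are $s-1$ degrees to remove. Using the norm $j-1$ times and the skewness $t$ times costs $d^{\kappa(j,t)}$ samples, which gives (2). The main work is to show that no other low-degree statistic does better.

## 3 Main Theoretical Results

**Assumption 1.** $\mathbb EP(G)=\mathbb E[GP(G)]=0$ and $\mathbb EP(G)^2=1$. Moreover $\beta:=\mathbb E[P(G)\mathrm{He}_2(G)]\neq0$ and $\chi:=\mathbb EP(G)^3\ne0$.

This is the information exponent condition of [1] together with non-zero skewness. After normalization, it holds for $\mathrm{He}_2$ and for their running example $\mathrm{He}_2+\mathrm{He}_3$.

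**Assumption 2.** $\mathcal S\ne\emptyset$, and $c_0\le\mathsf p\le1/c_0$ for some $c_0>0$.

No smoothness is required. Binary links with random flips qualify, and so do bounded links with Laplace noise.

**Theorem 1 (Hardness).** *Let Assumptions 1–2 hold and let $W^\star$ be uniformly distributed. For every $\delta>0$ there is $c>0$ such that the following holds for large $d$, $n\le d^{\kappa^\star-\delta}$ and $D\le d^c$.*

1. *Every matrix-valued estimator $\hat\Pi$ of degree $D$ satisfies $\mathbb E\|\hat\Pi-\Pi_\nu\|_F^2\ge(1-d^{-c})\,m$ for each $\nu$.*
2. *Every predictor $\hat f$ of degree $D$ and every $T$ with $|T|\le1$ satisfy $\mathbb E(\hat f(x)-T(y))^2\ge\operatorname{Var}T(y)-d^{-c}$ on a fresh sample.*

We now describe the algorithm. Let $\gamma$ be the standard Gaussian density and $A_j=\nabla^2\Delta^{j-1}\gamma/\gamma$, so that $A_1(x)=xx^\top-I$. Given $j\ge1$, $t\ge0$, $\delta>0$ and $|T|\le1$, form
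$$\hat C=\frac1n\sum_{\mu=1}^nT(y_\mu)A_j(x_\mu).$$
Output the projector $\hat\Pi$ on the eigenvectors whose eigenvalues exceed $d^{-\delta/4}m^{(j-t)/2-1}$ in absolute value.

The signal in $\hat C$ is described by polynomials $R_{\nu,j,t}(\xi_1,\dots,\xi_r)$, constructed in Appendix A.6. They depend only on $P$ and $r$, have no constant term, and have top-degree part
$$\frac{\beta^j\chi^t}{6^t\,t!}\ \xi_\nu\,(\xi_1+\dots+\xi_r)^{j-1}(\xi_1^3+\dots+\xi_r^3)^t.\tag{3}$$
Let $\Gamma_{\nu,j,t}\in L^2(\mathsf q)$ be obtained from $R_{\nu,j,t}$ by replacing each monomial $\xi^{\mathbf s}$ with $\psi_{\mathbf s}$.

**Theorem 2 (Recovery).** *Let Assumptions 1–2 hold, let $W^\star$ be arbitrary, and let $n=\lceil d^{\kappa(j,t)+\delta}\rceil$. The following limits hold in probability.*

1. *$\|(I-\Pi)\hat\Pi\|_{\rm op}\to0$. Also $\|(I-\hat\Pi)\Pi_\nu\|_F^2/m\to0$ for every $\nu$ with $\langle T,\Gamma_{\nu,j,t}\rangle\ne0$.*
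2. *Suppose $r=1$ and $\langle T,\Gamma_{1,j,t}\rangle\neq0$. With $d^{k\varepsilon+\delta}$ further samples, one can compute in polynomial time a function $\hat h$ with $\|\hat h-h^\star\|_{L^2}\to0$.*

Call the link *non-degenerate* if $\Gamma_{\nu,j,t}\ne0$ for some $\nu$ and some $(j,t)$ with $\kappa(j,t)=\kappa^\star$. The two theorems then match.

This is the generic case. If $(\mathbf j,\mathbf t)$ attains (2) and $j_\nu\ge1$, then by (3) the function $\psi_{\mathbf j+3\mathbf t}$ enters $\Gamma_{\nu,|\mathbf j|,|\mathbf t|}$ with a non-zero coefficient. Degeneracy therefore forces a specific linear relation among the $\psi_{\mathbf s}$.

**Proof sketch —** The proofs are in Appendix A. The lower bound has three steps.

(i) **From estimation to cumulants.** Label noise lets us bound every low-degree correlation by joint cumulants of randomly rotated Hermite tensors.

(ii) **From cumulants to row sums.** These cumulants are sums of tensor networks. Each network is controlled by the absolute row sums of its tensors.

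(iii) **From row sums to (2).** An Edgeworth expansion assigns to each term of each tensor a feasible pair $(\mathbf j,\mathbf t)$. When $P$ is not even, the mean row of each group can be easier to learn than the rest. We reveal these $r$ directions to the estimator and show that they do not lower the threshold.

**The exponent of a SIGHT —** For one index, (2) has a closed form.

**Corollary 1.** *Let $r=1$ and write $s-1=3a+b$ with $b\in\{0,1,2\}$. Then*
$$\kappa^\star=1+\varepsilon+a\min\{\varepsilon,\,3(1-\varepsilon)\}+\min\{\varepsilon,\,b(1-\varepsilon)\}.$$
*The link is non-degenerate if $\psi_s,\psi_{s+1},\psi_{s+2}$ are linearly independent. It is always non-degenerate if $b=0$ or $\varepsilon\ge2/3$. For every link, Theorem 2 applies with an exponent below $\kappa^\star+2$.*

For a non-degenerate SIGHT with $k\varepsilon\le\kappa^\star$, learning thus passes from nothing to the whole index at $\kappa^\star$. The condition holds for all quadratic $P$, and for the values $k=3$, $\varepsilon=1/2$ used in [1].

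**From SIGHT to parities —** No genericity assumption is needed here.

**Corollary 2.** *Let $y=\operatorname{sign}(h_1^\star\cdots h_r^\star)$, flipped with probability $\eta\in(0,1/2)$. Then*
$$\kappa^\star=1+\varepsilon+(r-1)\min\{\varepsilon,1-\varepsilon\}.$$
*With $T(y)=y$ and $d^{\kappa^\star+\delta}$ samples, the algorithm achieves $\|\hat\Pi-\Pi\|_F^2/m\to0$ in probability.*

For $r=3$ and $\varepsilon=1/2$, the noisy version of the hard example of [1], the exponent is $5/2$. Both narrower and wider first layers make this target easier.

## 4 Consequences for the Conjecture on Hierarchical Learning

The compositional information exponent of [1], and its generative version, record only correlations of order one. At fixed $\varepsilon$, Theorem 1 supports the conjecture qualitatively, since the low-degree cost grows without bound with $s$.

These exponents do not determine the cost, however. With $\varepsilon=1/r^2$, the first layer of an $r$-parity is recovered from $d^{1+1/r+\delta}$ samples, although the top-level exponent is $r$. The matrix used is just $\frac1n\sum_\mu y_\mu(x_\mu x_\mu^\top-I)$. Its quadratic form is the empirical correlation between the labels and a single quadratic neuron.

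**Conclusion —** The skewness of the features and the norm of the input remove most of the hardness of a link, at the rates given by (2). The scope of this result has four limits.

- The lower bound concerns low-degree polynomials and uses label noise.
- The algorithm is spectral. We prove nothing about gradient descent on generic networks.
- For $r\ge2$ we recover subspaces, without separating the indices.
- For degenerate links the bounds need not match. This includes some targets with symmetric weights, which cancel both mechanisms of Section 2.

## A Proofs of the Main Results

Constants never depend on $d$, $n$ or $D$. Put $M=rm$, $N=d-r$, $u_\nu=m^{-1/2}\mathbf 1_{I_\nu}$ and $\bar z_\nu=\langle u_\nu,z\rangle$. Let $Q$ be the projector on $V=\{u_1,\dots,u_r\}^\perp\subset\mathbb R^M$. For $\Phi:\mathbb R^r\to\mathbb R$, write $\Phi_{\mathbf s}=\mathbb E[\Phi(G)\mathrm{He}_{\mathbf s}(G)]$.

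The Hermite tensor is $H_\ell=(-1)^\ell\nabla^\ell\gamma/\gamma$. The *pattern* $\lambda$ of an index tuple in $[M]^\ell$ is the partition of its positions into blocks of equal indices. Each block $B$ is coloured by the group $\nu(B)$ of its index $a_B$. The corresponding entry of $H_\ell(z)$ is
$$H_\lambda=\prod_{B\in\lambda}\mathrm{He}_{|B|}(z_{a_B}).$$

For a symmetric tensor $S$, let $\|S\|_1$ be the sum of its absolute entries, and define the row sum
$$\rho(S)=\max_{a_1}\sum_{a_2,\dots,a_\ell}|S_{a_1\dots a_\ell}|.$$
If $S$ is invariant under permutations within groups, then $\rho(S)\le\|S\|_1/m$.

### A.1 Corrections to Asymptotic Gaussianity

**Lemma 1.** *Fix a pattern $\lambda$, possibly empty, and an integer $E\ge1$. The following hold uniformly over measurable $\Phi$ with $|\Phi|\le1$.*

*(a) Up to $O(m^{-E/2})$, the value $\mathbb E[\Phi(h^\star)H_\lambda]$ is obtained from the formal series*
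$$\prod_{\nu}\exp\Big(\sum_{q\ge3}\frac{\chi_q\,\xi_\nu^q}{q!\,m^{(q-2)/2}}\Big)\ \prod_{B\in\lambda}\ \sum_{p\ge1}b_{|B|,p}\,\frac{\xi_{\nu(B)}^{\,p}}{m^{p/2}}\tag{4}$$
*by keeping the powers $m^{-e/2}$ with $e<E$ and replacing $\xi^{\mathbf s}$ with $\Phi_{\mathbf s}$. Here $\chi_q$ are the cumulants of $P(G)$. The constants $b_{\alpha,p}$ depend only on $P$, with $b_{1,1}=0$ and $b_{2,1}=\beta$.*

*(b) $\mathbb E[\Phi(h^\star)H_\lambda\mid\bar z]$ is within $O(m^{-E/6})$ in $L^2$ of a polynomial in $\bar z$ whose degree is bounded in terms of $E$ and $\lambda$. For empty $\lambda$ and $E=1$, this polynomial is constant.*

*Proof.* We use the Edgeworth expansion in total variation [18, Theorem 19.5]. Consider i.i.d. centred vectors with identity covariance and all moments, some convolution power of whose law has an absolutely continuous component. The law of the normalized sum of $m$ of them is $\sum_{e<E}m^{-e/2}p_e\gamma+O(m^{-E/2})$ in total variation, with polynomials $p_e$ and $p_0=1$.

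This applies to $(P(G),G)$. Indeed, the sum of two copies has a density, because the Jacobian $P'(z_1)-P'(z_2)$ vanishes only on a null set.

Condition on the finitely many coordinates in $H_\lambda$, and apply the expansion to the other coordinates of each group. The vector $(h^\star,\bar z)$ is obtained from the resulting sums by dilations $\sqrt{1-O(1/m)}$ and a shift. The shift is $m^{-1/2}$ times a polynomial in the conditioned coordinates. Taylor's formula in $L^1$ applies to each $p_e\gamma$, with a remainder that grows polynomially in those coordinates. Integrating against $H_\lambda$ gives
$$\mathbb E\big[H_\lambda\mathbf 1\{(h^\star,\bar z)\in\cdot\}\big]=\sum_{e<E}m^{-e/2}\tilde p_e\,\gamma+O(m^{-E/2})\tag{5}$$
in total variation, for fixed polynomials $\tilde p_e$.

For (a), we identify the $h^\star$-marginals of the terms by their Fourier transforms. Let $\varphi_\alpha(\omega)=\mathbb E[\mathrm{He}_\alpha(G)e^{i\omega P(G)}]$. For fixed $\omega$ and large $m$, group $\nu$ contributes
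$$\varphi_0(\omega/\sqrt m)^m\prod_{B:\,\nu(B)=\nu}(\varphi_{|B|}/\varphi_0)(\omega/\sqrt m).$$
Its expansion is $e^{-\omega^2/2}$ times the factor of colour $\nu$ in (4), at $\xi_\nu=i\omega$, with $b_{\alpha,1}=\mathbb E[\mathrm{He}_\alpha P]$. Since $(i\omega)^se^{-\omega^2/2}$ is the transform of $\mathrm{He}_s\gamma$, part (a) follows.

For (b), integrate (5) against $\Phi$ in the first variable. As $\bar z$ is exactly Gaussian, the conditional expectation is within $O(m^{-E/2})$ in $L^1$ of a polynomial with bounded degree and coefficients. Both functions are bounded in $L^4$. Conclude with $\|g\|_2\le\|g\|_1^{1/3}\|g\|_4^{2/3}$. ∎

A term of (4) is thus specified by an integer $p_B\ge1$ for each block, with $p_B\ge2$ for singletons, and by a list of coloured integers $q\ge3$. It equals a constant times $m^{-e/2}\Phi_{\mathbf s}$, where
$$e=\sum_Bp_B+\sum(q-2),\qquad s_\nu=\sum_{B\text{ of colour }\nu}p_B+\sum_{q\text{ of colour }\nu}q.\tag{6}$$

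### A.2 From Estimation to Cumulants

Let $\theta$ be a random parameter. Given $\theta$, let $x_1,\dots,x_n$ be independent, with densities in $[c_1,1/c_1]$ relative to $\gamma$. Let $(\phi_\alpha)$ be an orthonormal Hermite basis of the mean-zero functions, and put $Z_{\mu\alpha}=\mathbb E[\phi_\alpha(x_\mu)\mid\theta]$.

Call a set of pairs $(\mu,\alpha)$ *admissible* if its $\mu$'s are distinct and its degrees sum to at most $D$. For a bounded function $\tau$ of $\theta$, put
$$\operatorname{Corr}(\tau)=\sup_{\deg f\le D}\frac{\mathbb E[f\tau]}{(\mathbb Ef^2)^{1/2}}.$$
Every such $f$ satisfies $\mathbb Ef^2-2\mathbb E[f\tau]\ge-\operatorname{Corr}(\tau)^2$.

**Lemma 2.** *With $\operatorname{cum}$ denoting the joint cumulant,*
$$\operatorname{Corr}(\tau)^2\le\sum_{\mathcal B\text{ admissible}}c_1^{-|\mathcal B|}\operatorname{cum}\big(\tau,(Z_b)_{b\in\mathcal B}\big)^2.$$

*Proof.* Write $f=\sum_{\mathcal A}f_{\mathcal A}\prod_{(\mu,\alpha)\in\mathcal A}\phi_\alpha(x_\mu)$, summing over admissible sets. Centring each factor gives
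$$f=\sum_{\mathcal B}g_{\mathcal B}(\theta)\prod_{(\mu,\alpha)\in\mathcal B}\big(\phi_\alpha(x_\mu)-Z_{\mu\alpha}\big),\qquad g_{\mathcal B}=\sum_{\mathcal A\supseteq\mathcal B}f_{\mathcal A}\prod_{a\in\mathcal A\setminus\mathcal B}Z_a .$$
Given $\theta$, terms that involve different sets of samples are orthogonal.

Since $\operatorname{Var}\phi=\min_a\mathbb E(\phi-a)^2$, the density bound shows that the conditional covariance of $(\phi_\alpha(x_\mu))_\alpha$ is at least $c_1I$. Taking tensor products and then using Jensen's inequality,
$$\mathbb Ef^2\ge\sum_{\mathcal B}c_1^{|\mathcal B|}(\mathbb Eg_{\mathcal B})^2.$$
The moment–cumulant formula, grouped by the block containing $\tau$, gives
$$\mathbb E[f\tau]=\sum_{\mathcal B}\operatorname{cum}\big(\tau,(Z_b)_{b\in\mathcal B}\big)\,\mathbb Eg_{\mathcal B}.$$
Apply Cauchy–Schwarz. ∎

### A.3 Cumulants of Randomly Rotated Tensors

**Lemma 3.** *Let $O:V\to\mathbb R^N$ be a uniformly random isometry. Let $S_0,\dots,S_v$ be symmetric tensors on $V$, of orders $\ell_i\ge1$ with sum $K$. If $K^2M\le N$, the tensor of joint cumulants of their rotated entries satisfies*
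$$\big\|\operatorname{cum}(O^{\otimes\ell_0}S_0,\dots,O^{\otimes\ell_v}S_v)\big\|_F^2\le4M^2\Big(\frac K{\sqrt N}\Big)^K\prod_{i=0}^v\rho(S_i)^2.$$

*Proof.* For odd $K$ the cumulant vanishes, by the symmetry $O\to-O$. Let $K$ be even. Identify $V$ with a subspace of $\mathbb R^N$, so that $O$ is the restriction of a Haar orthogonal matrix.

For a pairing $\sigma$ of the $K$ legs, let $\delta_\sigma\in(\mathbb R^N)^{\otimes K}$ be the product of Kronecker deltas. Put $\operatorname{val}(\sigma)=\langle\delta_\sigma,\bigotimes_iS_i\rangle$. This contraction can equally be computed in $\mathbb R^M$. The pairing defines a multigraph on $\{0,\dots,v\}$, with $c(\sigma)$ connected components.

*Network values.* Take absolute values of all entries, and drop the constraints of the edges outside a spanning forest. Now sum from the leaves. Each non-root vertex contributes at most $\rho(S_i)$, and each root at most $M\rho(S_i)$. Hence
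$$|\operatorname{val}(\sigma)|\le M^{c(\sigma)}\prod_i\rho(S_i).\tag{7}$$

*Paths.* Let $\operatorname{dist}(\pi,\sigma)$ be $K/2$ minus the number of cycles of $\pi\cup\sigma$. Then $\langle\delta_\pi,\delta_\sigma\rangle=N^{K/2-\operatorname{dist}(\pi,\sigma)}$. The usual cycle count gives
$$\sum_\pi w^{\operatorname{dist}(\pi,\sigma)}=\prod_{0\le i<K/2}(1+2iw),$$
which is less than $3/2$ for $0\le w\le K^{-2}$.

A *path* is a finite sequence of pairings with distinct consecutive terms. Its length is the sum of the consecutive distances. By the last bound and a geometric series, the paths from a given $\sigma$ satisfy $\sum K^{-2\,\mathrm{length}}\le2$.

*Cumulants.* For a partition $\mathcal P$ of $\{0,\dots,v\}$, average over an independent Haar rotation in each class. This operation is the orthogonal projection on the span of the $\delta_\pi$ whose pairs stay within classes. Inverting their Gram matrix by a Neumann series, it sends $\bigotimes_iS_i$ to
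$$N^{-K/2}\sum_{\text{paths }\sigma\to\pi}(-1)^{\text{steps}}\,N^{-\text{length}}\operatorname{val}(\sigma)\,\delta_\pi,\tag{8}$$
where every pairing on the path respects $\mathcal P$. By Möbius inversion over $\mathcal P$, the cumulant is the sum (8) over the paths whose pairings *together* connect $\{0,\dots,v\}$.

A step from $\pi$ to $\pi'$ joins the $K/2$ pairs of $\pi$ into the cycles of $\pi\cup\pi'$. It therefore lowers the number of components by at most $\operatorname{dist}(\pi,\pi')$. So a connecting path from $\sigma$ has length at least $c(\sigma)-1$, and
$$N^{-\text{length}}\le M^{1-c(\sigma)}K^{-2\,\text{length}}.$$
Combine this with (7), the identity $\|\delta_\pi\|_F=N^{K/4}$, and the bound $K^{K/2}$ on the number of pairings $\sigma$. The cumulant has norm at most $2MK^{K/2}N^{-K/4}\prod_i\rho(S_i)$. ∎

### A.4 Row Sums of the Hermite Tensors

Let $\mathcal C$ be the class of measurable $\Phi$ with $|\Phi|\le c_0^{-2}$ and $\Phi_{\mathbf s}=0$ for $\mathbf s\notin\mathcal S\cup\{0\}$. For $\ell\ge0$ and $\mathbf i\in\mathbb N^r$, define
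$$\zeta_{\ell,\mathbf i}(\Phi)=\frac{1}{\sqrt{\ell!\,\mathbf i!}}\ \mathbb E\big[\Phi(h^\star)\,\mathrm{He}_{\mathbf i}(\bar z)\,Q^{\otimes\ell}H_\ell(z)\big].$$
These tensors are invariant under permutations within groups. Parseval's identity gives $\sum_{\ell,\mathbf i}\|\zeta_{\ell,\mathbf i}\|_F^2\le c_0^{-4}$.

**Proposition 4.** *There is a constant $C$ such that, for $2\le D\le d^{(1-\varepsilon)/21}$ and large $d$,*
$$\Theta:=\sup_{\Phi\in\mathcal C}\ \sum_{\ell=1}^D\sum_{\mathbf i}\Big(\frac{2D}{\sqrt N}\Big)^\ell\rho\big(\zeta_{\ell,\mathbf i}(\Phi)\big)^2\le CD^Cd^{-\kappa^\star}.$$

*Proof.* **Large $\ell$.** Write $\zeta=\zeta_{\ell,\mathbf i}$, and let $w_\lambda$ be the sum of its absolute entries of pattern $\lambda$. If $\lambda$ has no singleton, there are at most $m^{\ell/2}$ such entries. Then $w_\lambda\le m^{\ell/4}\|\zeta\|_F$.

Suppose $\lambda$ has a singleton. Summing that index over its group gives zero, since $\zeta\in V^{\otimes\ell}$. The entries of pattern $\lambda$ in this sum are all equal. Thus $w_\lambda\le\sum_{\lambda'}w_{\lambda'}$, where $\lambda'$ runs over the at most $\ell$ ways to merge the singleton into another block.

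Iterate this, and sum over the at most $(r\ell)^\ell$ patterns:
$$\rho(\zeta)\le\|\zeta\|_1\le(r\ell^2)^\ell m^{\ell/4}\|\zeta\|_F.\tag{9}$$
Order $\ell$ therefore contributes at most
$$C\big(2r^2D^5\sqrt{m/N}\big)^\ell\le Cd^{-\ell(1-\varepsilon)/4}.$$
The orders above $\ell_*=\lceil4\kappa^\star/(1-\varepsilon)\rceil$ contribute $O(d^{-\kappa^\star})$ in total.

**Small $\ell$, large $\mathbf i$.** By Lemma 1(b), for every $E$ there is $i_*$ such that
$$\sum_{|\mathbf i|>i_*}\|\zeta_{\ell,\mathbf i}\|_F^2=O(M^\ell m^{-E/3})\qquad(\ell\le\ell_*).$$
Fix $E$ large. By (9), these terms also contribute $O(d^{-\kappa^\star})$.

**The remaining terms.** There are finitely many, so it suffices to show $d^{-\ell/2}m^{-2}\|\zeta_{\ell,\mathbf i}\|_1^2=O(d^{-\kappa^\star})$ for each.

Up to a constant, $\zeta_{\ell,\mathbf i}$ is obtained from $\mathbb E[\Phi(h^\star)H_{\ell+|\mathbf i|}(z)]$ by applying $Q$ to $\ell$ *free* legs and contracting the others with vectors $u_\nu$. Split this tensor by patterns $\lambda$, and expand each entry by Lemma 1(a) far enough that the remainder is negligible.

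By inclusion–exclusion, the indicator of pattern $\lambda$ is a fixed linear combination of the tensors
$$\bigotimes_{B\in\lambda'}\ \sum_{a\in I_{\nu(B)}}e_a^{\otimes B},$$
where $\lambda'$ merges blocks of $\lambda$ of equal colour. When blocks merge, we add their $p_B$. Then (6) still holds, and singletons still have $p_B\ge2$.

A block with $f$ free legs and $g$ contracted legs becomes either zero or $m^{-g/2}\sum_a(Qe_a)^{\otimes f}$. This vanishes if $f=1$. In all cases its $\|\cdot\|_1$ norm is at most $2^fm^{1-g/2}$. For a surviving term, $d^{-\ell/2}m^{-2}\|\cdot\|_1^2$ is therefore $O(d^{-X})$, where
$$X=2\varepsilon+\varepsilon\sum(q-2)+\sum_{B\in\lambda'}\Big(\frac{f_B}2+\varepsilon\,(g_B+p_B-2)\Big).$$
Such a term has $\mathbf s\in\mathcal S$. We build $\mathbf j$ and $\mathbf t$ by adding up the following contributions within each colour.

| object | adds to $s_\nu$ | adds to $j_\nu$ | adds to $t_\nu$ |
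|---|---|---|---|
| block with $f\ge2$ | $p$ | $1$ | $p-1$ |
| block with $f=0$, $g\ge2$ | $p$ | $0$ | $p$ |
| block with $f=0$, $g=1$ (so $p\ge2$) | $p$ | $0$ | $p-1$ |
| integer $q\ge3$ | $q$ | $0$ | $q-2$ |

In every row, the first entry is at most the second plus three times the third. Hence $\mathbf s\le\mathbf j+3\mathbf t$. Since $\ell\ge1$, some block has $f\ge2$, so $\mathbf j\ne0$.

Each object adds to $X$ at least $1-\varepsilon$ times its second entry plus $\varepsilon$ times its third. Therefore
$$X\ge2\varepsilon+(1-\varepsilon)|\mathbf j|+\varepsilon|\mathbf t|=\kappa(|\mathbf j|,|\mathbf t|)\ge\kappa^\star.\qquad∎$$

### A.5 Proof of Theorem 1

We may assume $D\ge2$. Condition on the training labels, which are independent of $W^\star$, and on the vectors $\bar w_\nu=W^{\star\top}u_\nu$. We allow the estimator to depend arbitrarily on all of these.

The restriction of $W^{\star\top}$ to $V$ is then a uniform isometry $O$ into $\{\bar w_1,\dots,\bar w_r\}^\perp\cong\mathbb R^N$. Given $O$, the inputs are independent. Relative to $\gamma$, the input $x_\mu$ has density
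$$\Phi_\mu(h^\star)=\frac{\mathsf p(y_\mu\mid h^\star)}{\mathbb E_x\,\mathsf p(y_\mu\mid h^\star(x))}\in[c_0^2,c_0^{-2}],$$
and $\Phi_\mu\in\mathcal C$ almost surely.

Use a Hermite basis adapted to $\mathbb R^d=\operatorname{span}(\bar w_\nu)\oplus\mathbb R^N$. The means $Z_{\mu\alpha}$ are the coordinates of the tensors $O^{\otimes\ell}\zeta_{\ell,\mathbf i}(\Phi_\mu)$ in orthonormal bases. Those with $\ell=0$ are deterministic, so the cumulants in Lemma 2 that contain them vanish.

For small $c$, we have $4D^2M\le N$, and Proposition 4 gives $n\Theta/c_0^2\le1/2$. Let $S$ be a symmetric tensor on $V$ of order $1\le\ell_0\le D$. Apply Lemmas 2 and 3 with $K\le2D$. There are at most $n^v$ ways to choose $v$ samples, so
$$\sum_{\text{entries }\tau\text{ of }O^{\otimes\ell_0}S}\operatorname{Corr}(\tau)^2\le4M^2\Big(\frac{2D}{\sqrt N}\Big)^{\ell_0}\rho(S)^2\sum_{v\ge0}\Big(\frac{n\Theta}{c_0^2}\Big)^v\le8M^2\Big(\frac{2D}{\sqrt N}\Big)^{\ell_0}\rho(S)^2.\tag{10}$$

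*Part 1.* We have $\Pi_\nu=\bar w_\nu\bar w_\nu^\top+O^{\otimes2}S$, where $S=\operatorname{diag}(\mathbf 1_{I_\nu})-u_\nu u_\nu^\top$ and $\rho(S)\le2$. By (10), the mean squared error is at least
$$m-1-128M^2D^2/N.$$
This is at least $(1-d^{-c})m$ for small $c$.

*Part 2.* The function $\Psi(h)=\mathbb E[T(y)\mid h^\star=h]$ lies in $\mathcal C$. Expand $\hat f$ in the Hermite basis of the test input. The risk is at least $\mathbb ET(y)^2-\sum_\tau\operatorname{Corr}(\tau)^2$, where $\tau$ runs over the Hermite coefficients of $x\mapsto\Psi(h^\star(x))$ of degree at most $D$.

By Lemma 1(b), the coefficients with $\ell=0$ contribute at most
$$\mathbb E\big[\mathbb E[\Psi(h^\star)\mid\bar z]^2\big]=(\mathbb ET(y))^2+O(m^{-1/3}).$$
By (10), the others contribute at most $8M^2\Theta$. This is $O(D^Cd^{\varepsilon-1})$, because $\kappa^\star\ge1+\varepsilon$. Taking $c$ small completes the proof. ∎

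### A.6 Proof of Theorem 2, Part 1

**The mean.** Let $\Psi$ be as above, so that $\Psi_{\mathbf s}=\langle T,\psi_{\mathbf s}\rangle$. The matrix $A_j$ is $H_{2j}$ with $j-1$ pairs of legs traced out. Hence $\mathbb E\hat C=W^{\star\top}YW^\star$, where
$$Y_{aa'}=\sum_{a_2,\dots,a_j}\mathbb E\big[\Psi(h^\star)\,H_{2j}(z)_{a\,a'\,a_2a_2\dots a_ja_j}\big].$$
By permutation invariance, $Y$ acts as a scalar $\Lambda_\nu$ on the space $V_\nu$ of vectors in $V$ supported on $I_\nu$. This scalar is $Y_{aa}-Y_{aa'}$, for distinct $a,a'\in I_\nu$.

The number of tuples of each pattern is a polynomial in $m$. Lemma 1(a) therefore gives an asymptotic expansion
$$\Lambda_\nu\sim\sum_{t\ge0}m^{(j-t)/2-1}\,\langle T,\Gamma_{\nu,j,t}\rangle.\tag{11}$$
We define $R_{\nu,j,t}$ as the coefficient of $m^{(j-t)/2-1}$ when each expectation is replaced by its series (4).

We check that only $t\ge0$ occurs and that (3) holds. A term with $J$ blocks has $e=J+t'$ for some $t'\ge0$, and $1\le|\mathbf s|\le J+3t'$. The upper bound is attained only when all $p_B=1$ and all $q=3$.

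- In $Y_{aa}$ we have $J\le j$, and the count has degree $J-1$ in $m$. So $t\ge t'+j-J\ge0$ and $|\mathbf s|\le j+3t-4(j-J)$.
- In $Y_{aa'}$ we have $J\le j+1$, and the count has degree $J-2$. So $t\ge t'+j-J+2\ge1$ and $|\mathbf s|\le j+3t-2$.

Degree $j+3t$ thus arises only from $j$ blocks of size two, with all $p_B=1$ and all $q=3$. One block has colour $\nu$ and the others have arbitrary colours. Summing these terms gives (3).

Put $\sigma=m^{(j-t)/2-1}$. If $\langle T,\Gamma_{\nu,j,t}\rangle\ne0$, then (11) gives $|\Lambda_\nu|\ge c'\sigma$ for some $c'>0$ and large $d$.

**The noise.** Each entry of $A_j$ has second moment at most $(2j)!\,d^{j-1}$. By rotation invariance, $\|\mathbb EA_j^2\|_{\rm op}=\mathbb E\|A_j\|_F^2/d=O(d^j)$. By Gaussian hypercontractivity, $\mathbb E\max_\mu\|A_j(x_\mu)\|_F^2\le d^{j+1+o(1)}$.

Independent centred symmetric $d\times d$ matrices satisfy [19]
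$$\mathbb E\Big\|\sum_\mu X_\mu\Big\|_{\rm op}\le C\sqrt{\log d}\,\Big\|\sum_\mu\mathbb EX_\mu^2\Big\|_{\rm op}^{1/2}+C\log d\,\Big(\mathbb E\max_\mu\|X_\mu\|_{\rm op}^2\Big)^{1/2}.$$
Since $n\ge d$, we get
$$\mathbb E\|\hat C-\mathbb E\hat C\|_{\rm op}\le d^{o(1)}\sqrt{d^j/n}=d^{-\delta/2+o(1)}\sigma.$$
So $\|\hat C-\mathbb E\hat C\|_{\rm op}\le d^{-\delta/3}\sigma$ with probability tending to one.

**The subspace.** We have $(I-\Pi)\mathbb E\hat C=0$. On the range of $\hat\Pi$, the inverse of $\hat C$ has norm at most $d^{\delta/4}/\sigma$. Hence $\|(I-\Pi)\hat\Pi\|_{\rm op}\le d^{-\delta/12}$.

For a unit vector $w\in W^{\star\top}V_\nu$,
$$|\Lambda_\nu|\,\|(I-\hat\Pi)w\|=\|(I-\hat\Pi)(\mathbb E\hat C)w\|\le2d^{-\delta/4}\sigma.$$
These vectors span all but one dimension of the range of $\Pi_\nu$. So $\|(I-\hat\Pi)\Pi_\nu\|_F^2\le1+o(m)$ whenever $\langle T,\Gamma_{\nu,j,t}\rangle\neq0$. ∎

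The first bound also gives $\operatorname{rank}\hat\Pi\le M$. If the second holds for all $\nu$, it follows that $\|\hat\Pi-\Pi\|_F^2=o(m)$.

### A.7 Proof of Theorem 2, Part 2

Condition on a projector with $\|\hat\Pi-\Pi\|_F^2=o(m)$ and rank at most $m$. All errors below are in $L^2$.

Write $h^\star=\sum_lc_l\tau_l$, where $\tau_l=(l!\,m)^{-1/2}\sum_a\mathrm{He}_l(z_a)$ and $l$ runs over the degrees with $c_l\ne0$. These include $l=2$. The vector $\tau$ converges to a standard Gaussian, with all its moments.

The function $\hat\tau_2=(x^\top\hat\Pi x-\operatorname{tr}\hat\Pi)/\sqrt{2m}$ equals $\tau_2+o(1)$. Projecting one tensor leg at a time also gives
$$\|\tau_l-\mathbb E[\tau_l\mid\hat\Pi x]\|_2^2\le l\,\|(I-\hat\Pi)\Pi\|_F^2/m=o(1).$$
By hypercontractivity, every fixed polynomial in $\tau$ is then within $o(1)$ of a function of $\hat\Pi x$.

We need a form of the Hermite composition rule of [7, 1]. Let $\mathcal L=\Delta-x\cdot\nabla$, so that $\mathcal L\tau_l=-l\tau_l$. By the law of large numbers, $\langle\nabla\tau_l,\nabla\tau_{l'}\rangle\to l\,\mathbf 1_{l=l'}$ in every $L^p$. The chain rule gives
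$$\Big(\mathcal L+\sum_lla_l\Big)\mathrm{He}_{\mathbf a}(\tau)=o(1).$$
The spectrum of $\mathcal L$ consists of integers. So $\mathrm{He}_{\mathbf a}(\tau)$ is within $o(1)$ of the space of Hermite degree $\sum_lla_l$ in $x$.

Take $T'=\psi_s/\|\psi_s\|_\infty$, and let $\Phi(h)=\mathbb E[T'(y)\mid h^\star=h]$. Consider $F=\Phi(h^\star)\mathrm{He}_{s-1}(\tau_2)$ as a function of $\tau$. The truncations of its Gaussian Hermite series approximate it to any accuracy as $m\to\infty$. For continuous $\Phi$, this follows from the convergence of $\tau$. The general case follows by approximation, since $h^\star$ converges in total variation by (5).

For $l\ge3$, the degree-$l$ component of $F$ in $x$ is therefore
$$c_2^{s-1}\Phi_s\,c_l\,\tau_l+U_l\big((\tau_{l'})_{l'<l}\big)+o(1),\tag{12}$$
where $U_l$ is a known polynomial and $\Phi_s=\langle T',\psi_s\rangle\ne0$.

On fresh samples, estimate the coefficients of $T'(y)\mathrm{He}_{s-1}(\hat\tau_2)$ on the orthonormal Hermite polynomials of degree $l$ in $\hat\Pi x$. There are at most $m^l$ of them. By hypercontractivity, each summand has variance $O(1)$. The total squared sampling error thus has expectation $O(m^l/d^{k\varepsilon+\delta})=o(1)$.

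Conditioning on $\hat\Pi x$ commutes with projecting on degree $l$, so the estimate equals (12) up to $o(1)$. Solve for $\hat\tau_l$ in increasing order of $l$. Hypercontractivity controls the error in $U_l(\hat\tau)$. Output $\hat h=\sum_lc_l\hat\tau_l$. ∎

### A.8 Proofs of the Corollaries and of the Statistical Bound

*Corollary 1.* The constraint in (2) is $(j-1)+3t\ge3a+b$. Each of the $a$ triples costs $\min\{\varepsilon,3(1-\varepsilon)\}$, and the remainder costs $\min\{\varepsilon,b(1-\varepsilon)\}$. This gives the formula, and a minimizer with $s\le j+3t\le s+2$.

By (3), $\Gamma_{1,j,t}$ is a non-zero multiple of $\psi_{j+3t}$ plus a combination of $\psi_s,\dots,\psi_{j+3t-1}$. It is therefore non-zero under linear independence, and always non-zero when $j+3t=s$.

Paying $b(1-\varepsilon)$ for the remainder achieves $j+3t=s$. This choice is optimal if $b=0$ or $\varepsilon\ge2/3$, and it always costs less than $\kappa^\star+2$. ∎

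Links with independent $\psi_s,\psi_{s+1},\psi_{s+2}$ exist for every $s$. Choose bounded $g_0,g_1,g_2$ with $\mathbb E[g_i\mathrm{He}_l]=\mathbf 1_{l=s+i}$ for $0\le l\le s+2$. On six labels with $\mathsf q$ uniform, set $\mathsf p((i,\pm)\mid h)=1\pm\eta g_i(h)$ for small $\eta$.

*Corollary 2.* Every $\mathbf s\in\mathcal S$ has all coordinates odd, and $(1,\dots,1)\in\mathcal S$. So the constraint in (2) is $j_\nu+t_\nu\ge1$ for all $\nu$, which gives the formula.

For $\varepsilon\ge1/2$, take $(j,t)=(r,0)$. By (3), every $\Gamma_{\nu,r,0}$ is a non-zero multiple of $\psi_{(1,\dots,1)}$, hence of $y$.

For $\varepsilon<1/2$, take $(j,t)=(1,r-1)$. Independence of the groups gives
$$\Lambda_\nu=(1-2\eta)\ \mathbb E\big[\operatorname{sign}(h^\star_\nu)\,(\mathrm{He}_2(z_a)-z_az_{a'})\big]\ \big(\mathbb E\operatorname{sign}h_1^\star\big)^{r-1}.$$
By Lemma 1(a), the two expectations are asymptotic to $\beta\sqrt{2/(\pi m)}$ and $-\frac\chi6\sqrt{2/(\pi m)}$. Thus $\Lambda_\nu$ has exact order $m^{-r/2}$, and (11) gives $\langle T,\Gamma_{\nu,1,r-1}\rangle\neq0$.

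In both cases Theorem 2 applies to every $\nu$. ∎

*The statistical bound.* Fix $T$ with $|T|\le1$ and an accuracy $\eta>0$. Choose a Lipschitz $\tilde\Psi$ with $|\tilde\Psi|\le1$ within $\eta$ of $\Psi$ in $L^2(\gamma)$. By (5), it is within $\eta+o(1)$ of $\Psi$ under the law of $h^\star$.

The map sending $W^\star$ to $\tilde\Psi(h^\star(\cdot))\in L^2$ is $\mathrm{poly}(d)$-Lipschitz. Its image therefore has an $\eta$-net of size $\exp O(dm\log d)$. By Hoeffding's inequality and a union bound, least squares over this net has excess risk $O(\eta^2)+o(1)$ with high probability once $n\gg dm\log d$. ∎
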